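# The Value of Diversity for Ensemble Selection under a Capacity Constraint

Claude

*Autonomous unpublished manuscript*

***Abstract*—A server that can run only a few of its deep neural networks (DNNs) usually selects them by accuracy and pairwise diversity. We determine how much capacity such statistics can save. Suppose that some unknown committee of $k$ DNNs votes correctly on every task. A selector of order $d$ may examine its current ensemble jointly with any $d$ further DNNs. Boosting has order one and reaches small error with $O(k^2)$ DNNs. We prove that, in the worst case and up to logarithmic factors, the necessary and sufficient capacity is $k^2$ at orders one and two, $k^{7/4}$ at order three, and $k^{5/3}$ at every fixed order from four on. Pairwise diversity therefore saves at most a constant factor, while triples save a polynomial factor. The saving requires nonlinear fusion, since weighted votes need $\Theta(\max\{k,k^2/d^2\})$ DNNs. We also determine the trade-off when $d$ grows with $k$ and when the hidden committee makes occasional errors. An online version handles arbitrarily dependent DNNs, contexts and batches. Over all online algorithms, the optimal learning time jumps from nearly linear to nearly cubic in the pool size when the capacity drops below order $k^2$.**

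***Index Terms*—Ensemble selection, ensemble diversity, boosting, online learning, moment matching**

## I. Introduction

An inference provider may store many more DNNs than it can run on one task. Bai, Chen, Abdel-Mottaleb and Xu [1] study this situation on edge servers and ask how large the ensemble should be and which members it should contain. Their algorithm ranks ensembles by individual accuracy plus a pairwise diversity score. Diversity helps in their experiments, but their regret theorem treats the score as a constant. The contribution of diversity is thus left unexplained, a difficulty that goes back at least to Kuncheva and Whitaker [2].

We measure that contribution in units of capacity. Suppose that the pool contains an excellent committee of $k$ DNNs. How many DNNs must the server be able to run in order to perform nearly as well, if its search is guided by statistics of a given order? Three challenges arise.

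1) The first is the quadratic barrier of boosting. A perfect majority of $k$ members guarantees only an edge of order $1/k$. Boosting then uses $O(k^2)$ members, which is optimal in the weak-learner model [3], [4].

2) The second is that low-order statistics do not identify good committees. Many mediocre committees can have exactly the same statistics as a perfect one. The server must predict well without knowing which candidate is the real one.

3) The third is that the most informative committees may be rare. On a given task, most candidates can be almost tied while a few win by a landslide. Running every sampled candidate in full is too expensive.

Our contributions are as follows.

- We determine the required capacity for every order, up to a constant for weighted votes and up to $O(\log^4k)$ for arbitrary fusion (Theorem 1 and Table I). The lower bounds apply to every diversity measure of the given order.
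- We design a fusion rule that passes the quadratic barrier. It estimates a cubic function of the vote lead by running a few candidates in full and sampling members from many others. Its tolerance to errors of the hidden committee is also optimal up to logarithmic factors (Theorem 2).
- We give an online algorithm whose guarantee concerns the actual fused predictions. We prove a jump in learning time that holds for all online algorithms (Theorem 3).

**TABLE I: Capacity needed to match a perfect committee of size $k$, up to logarithmic factors.**

| Order $d$ | Weighted vote | Arbitrary fusion |
|---|---|---|
| $1$ or $2$ | $k^2$ | $k^2$ |
| $3$ | $k^2$ | $k^{7/4}$ |
| $4\le d\le k^{1/4}$ | $k^2/d^2$ | $k^{5/3}/d^{2/3}$ |
| $k^{1/4}\le d\le k^{1/2}$ | $k^2/d^2$ | $k^2/d^2$ |
| $d\ge k^{1/2}$ | $k$ | $k$ |

Section II discusses earlier work and Section III defines the model. Section IV presents the algorithms and the main theorems. Section V constructs the worst-case pools, and Section VI concludes. All proofs are in the appendices.

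## II. Related Work

### A. Diversity and Ensemble Selection

Kuncheva and Whitaker [2] found that standard diversity measures are unreliable predictors of ensemble accuracy. Kim [5] reports related findings for language models. Second-moment risk bounds [6] and diversity decompositions [7] analyze a given ensemble. For selection, Zhang et al. [8] give a small example on which accuracy, diversity and mutual-information criteria all fail. Turkmen et al. [9] study greedy mutual-information selection under a Gaussian copula. Neoh et al. [10] obtain query bounds when a committee is as good as its best member on each task. These works do not determine the capacity required by all rules of a given order.

### B. Boosting and Learning with Limited Observations

Our order-one result is a version of the classical upper and lower bounds for boosting [3], [4]. The closest work beyond that barrier is by Alon, Gonen, Hazan and Moran [11]. They use aggregation rules more complex than votes to reduce the number of weak hypotheses, assuming a base class of bounded VC dimension. We place no restriction on the pool and use higher-order statistics instead. To our knowledge, the subquadratic bounds for such pools and the exponents $7/4$ and $5/3$ are new.

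Learning from a few attributes or experts per example is studied in [12], [13], and we use their device of importance weighting. Planted subsets with uninformative marginals appear in the bandit lower bounds of [14].

We also borrow mistake-driven multiplicative updates [15], multilevel Monte Carlo [16], soft thresholding [17], and the use of Chebyshev polynomials near an endpoint [18]. The connection between matching moments and limited independence or indistinguishability is developed in [19], [20].

## III. System Models

### A. DNN Pool and Benchmark Committee

There are $M$ DNNs and $Q\ge2$ labels. A task has a label $Y$, and DNN $m$ outputs a confidence $X_m(y)\in[0,1]$ for each label $y$. Hard votes are the one-hot case. A *pool* is an arbitrary joint law of $(Y,X_1,\dots,X_M)$.

Fix an odd $k\ge3$. A *committee* is a set $S$ of $k$ DNNs. Its *lead* for $y$ over $y'$ is
$$V_S^{y,y'}=\sum_{m\in S}z_m^{y,y'},\qquad z_m^{y,y'}=X_m(y)-X_m(y')\in[-1,1].$$
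The committee *wins* the task if $V_S^{Y,y'}\ge1$ for all $y'\ne Y$. For hard votes, this says that the plurality is correct and untied. Let
$$\eta=\min_S\Pr(S\text{ does not win}).$$

### B. Ensemble Selection and Capacity Constraint

An *ensemble* consists of a set $A$ of DNNs and a fusion rule that maps $X_A$ to a label. A *weighted vote* predicts a maximizer of $o_y+\sum_{m\in A}a_mX_m(y)$. Its weights and offsets are arbitrary real numbers, and ties are broken in a fixed order.

**Definition 1** (Order-$d$ Selector)**.** A selector of order $d$ and capacity $B$ works in rounds. In each round it chooses a set $A$ with $|A|\le B$. It then receives the exact joint law of $(Y,X_A,X_I)$ for every set $I$ with $|I|\le d$. Finally it outputs an ensemble of at most $B$ DNNs. It may be adaptive and randomized, and its computation is unrestricted.

Ranking by accuracy, boosting and greedy forward selection have order one. Maximizing any function of accuracies and pairwise statistics has order two and takes one round. Local search that exchanges $d$ members at a time has order $d$.

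### C. Problem Formulation

Fix $\varepsilon\in(0,0.4)$. Let $B^*(k,d)$ be the least capacity at which order-$d$ selectors, using $o(M)$ rounds as $M\to\infty$, achieve expected error at most $\varepsilon$ on every pool with $\eta=0$. Define $B^{\rm vote}(k,d)$ in the same way when the output must be a weighted vote.

The limit on rounds excludes testing all committees one by one. Its precise form matters little. Our upper bounds use $O_{k,d}(\log M)$ rounds, while our lower bounds permit a constant times $M/(kB)$ rounds.

We also consider an *online* model without exact statistics. In slot $t$, the server observes a context $\omega_t$ and chooses at most $B$ DNNs. It runs them on a batch of tasks, predicts, and then sees the labels. Past tasks cannot be rerun. Let $\mathrm{err}_t$ be the fraction of the batch that it misclassifies.

For i.i.d. tasks, one per slot and without contexts, the *learning time* $T^*(B)$ is the least $T$ for which some online algorithm achieves $T^{-1}\sum_{t\le T}\mathbb E\,\mathrm{err}_t\le\varepsilon$ on every pool with $\eta=0$.

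The letters $c$ and $C$ denote positive constants that may change from line to line. In the theorems they may depend on $\varepsilon$ and $Q$. In the lemmas they are absolute.

## IV. Ensemble Selection via Polynomial Certificates

### A. Certified Fusion Rules

The server maintains a distribution $\mu$ over committees. We want its mistakes to provide low-order evidence against $\mu$. For a polynomial $p(v)=\sum_jp_jv^j$, write $\|p\|=\sum_j|p_j|k^j$. This norm is submultiplicative and bounds $|p|$ on $[-k,k]$.

**Definition 2** (Certified Rule)**.** Let $p\ge1$ on $[1,k]$. A *$(B,\delta,p)$-rule* uses $\mu$ and a random seed to choose a set $A$ with $|A|\le B$, together with scores $D^{y,y'}=-D^{y',y}$ that are functions of $X_A$. For every $\mu$, every task and every pair of labels, it satisfies
$$\Pr_{\rm seed}\big(D^{y,y'}\le0\big)\cdot\mathbb E_{S\sim\mu}\,p\big(V_S^{y,y'}\big)\le\delta.\tag{1}$$
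The rule predicts the label with positive scores against all rivals whenever one exists.

For an integer $r\ge2$ with $r^2-1\le3k$, put
$$\ell=\frac{3k}{r^2-1}\in[1,k].$$

**Lemma 1** (Voting Rules)**.** For $\delta\in(0,1)$, there are $(B,\delta,p)$-rules that are weighted votes, with either

(a) $B=\lceil4k^2/\delta\rceil$ and $p(v)=2v-1$; or

(b) $B=k\lceil8\ell/\delta\rceil$, $\deg p\le2(r-1)$ and $\|p\|\le k^22^{O(r)}$.

**Lemma 2** (Cubic Rules)**.** For $\delta\in(0,1)$, there are $(B,\delta,p)$-rules with $B=O(ks\log^3k\,\log(k/\delta))$ in each of the following cases:

(a) $\min\{\ell,(k\ell)^{1/3}\}\le s\le\ell$ and $\deg p\le4(r-1)$;

(b) $r=2$, $s=k^{3/4}$ and $\deg p=3$.

In both cases $\|p\|\le k^42^{O(r)}$. If $r=2$, then $\|p\|\le10k^3/s^2$.

*Proof.* See Appendix A for both lemmas. □

The exponent $5/3$ has a simple informal explanation. Suppose that the lead of a sampled committee has mean about one and variance $s$. Finding the sign of the mean takes about $s$ full committees, or $ks$ DNNs. A positive lead satisfies $\mathbb EV^3\ge(\mathbb EV^2)^2/\mathbb EV\approx s^2$, so candidates that look perfect must have a large third moment. They can obtain it through landslides of size about $k$, occurring with probability $s^2/k^3$. A few members suffice to recognize a landslide, so finding one costs about $k^3/s^2$ DNNs. The two costs meet at $s=k^{2/3}$. Our rule uses both signals by estimating $\mathbb E[V+V^3/s^2]$.

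### B. Oracle Solution and Online Learning

Fix a certified rule with $\deg p\le d$. On a labeled task, let $\xi=1$ if $D^{Y,y'}\le0$ for some rival $y'$, and let $\bar y$ be the first such rival. Otherwise let $\xi=0$. Define the *gain* of a committee by
$$G(S)=\xi\cdot p\big(V_S^{Y,\bar y}\big),$$
with $G(S)=0$ when $\xi=0$.

Expand $p(V_S)$ into monomials in the $z_m$. Each resulting term of $G(S)$ depends on $Y$, $X_A$ and at most $d$ further outputs. One round of Definition 1 therefore reveals $\mathbb E\xi$ and $\mathbb EG(S)$ for every $S$. The *oracle selector* runs exponential weights over committees with these expected gains. It uses a fresh seed in each round and returns the ensemble with the smallest $\mathbb E\xi$.

Online, the server draws $d$ additional DNNs uniformly with replacement, forming a set $I$. It multiplies each monomial with support $J$ by $\mathbf 1\{J\subseteq I\}/\Pr(J\subseteq I)$. This gives an observable, unbiased estimate $\hat G(S)$. Let $\Pi$ be a finite class of at least two policies, each mapping contexts to committees. For example, a policy can assign a committee to each cell of the context partition in [1].

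---

**Algorithm 1** Certified Ensemble Selection

**Input:** a certified rule, a policy class $\Pi$, a step size $\kappa$.
**Initialization:** give every policy weight one.
**For** $t=1,\dots,T$:

1. Observe $\omega_t$. Let $\mu_t$ be the law of $\pi(\omega_t)$ under the normalized weights.
2. Draw $A_t$ and the scores from the rule applied to $\mu_t$. Draw $I_t$ independently.
3. Run $A_t\cup I_t$ on the batch, predict by the rule, and observe the labels.
4. Let $\hat G_t$ be the batch average of $\hat G$. Multiply the weight of each $\pi$ by $\exp(\kappa\hat G_t(\pi(\omega_t)))$.

---

**Proposition 1.** Take a $(B,\delta,p)$-rule with $\deg p\le d$, and let $H=\|p\|$.

(a) With capacity $B$ and $R$ rounds, the oracle selector has expected error at most
$$Q\delta+2H\eta+H\sqrt{2k\ln M/R}.$$

(b) Fix any sequence of contexts and batches. Let $\eta_T$ be the minimum over $\pi\in\Pi$ of the time-averaged fraction of tasks that $\pi(\omega_t)$ does not win. With capacity $B+d$ and $\kappa=H^{-1}\sqrt{\ln|\Pi|/(TM^d)}$, Algorithm 1 satisfies
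$$\frac1T\sum_{t\le T}\mathbb E\,\mathrm{err}_t\le Q\delta+2H\eta_T+2H\sqrt{\frac{M^d\ln|\Pi|}{T}}.$$

*Proof.* See Appendix B. □

### C. Parameter Design and Performance Analysis

Let $L=\max\{1,k/d^2\}$ and
$$s(k,d)=\begin{cases}k,&d\le2,\\ k^{3/4},&d=3,\\ \min\{L,(kL)^{1/3}\},&d\ge4.\end{cases}$$

**Theorem 1** (Capacity at Every Order)**.** For all odd $k\ge3$ and all $d\ge1$,
$$c\,kL\le B^{\rm vote}(k,d)\le C\,kL,$$
$$c\,k\,s(k,d)\le B^*(k,d)\le C\,k\,s(k,d)\log^4k.$$
The upper bounds use $k^{O(1)}2^{O(d)}\log M$ rounds. The lower bounds hold for binary hard votes and for any number $R$ of rounds with $(R+1)B\le\lfloor M/k\rfloor/20$.

**Theorem 2** (Imperfect Committees)**.** Fix $d\ge4$, and let $k^{2/3}\le s\le k$.

(a) An order-four selector with capacity $O(ks\log^4k)$ and $k^{O(1)}\log M$ rounds has expected error at most $\varepsilon+20(k^3/s^2)\eta$ on every pool.

(b) There is $c_d>0$ with the following property. For large $M$, every order-$d$ selector with capacity at most $c_dks$ and $o(M)$ rounds has expected error at least $0.4$ on some pool with $\eta\le s^2/k^3$.

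Consequently, for fixed $d\ge4$ and $\eta_0\le c/k$, the capacity needed to reach error $\varepsilon$ on all pools with $\eta\le\eta_0$ is
$$\max\{k^{5/3},\,k^{5/2}\sqrt{\eta_0}\},$$
up to a factor $O(\log^4k)$.

The last theorem places no restriction on the statistics that an algorithm uses.

**Theorem 3** (Online Learning Time)**.** Let $M>k$.

(a) If $B\ge Ck^2$, then $cM/(kB)\le T^*(B)\le Ck^3M\log M$.

(b) If $Ck^{7/4}\log^4k\le B\le ck^2$, then $c\,(M/(kB))^3\le T^*(B)\le Ck^4M^3\log M$.

(c) If $B\ge Ck^{5/3}\log^4k$, then $T^*(B)\le Ck^{13/3}M^4\log M$.

*Proof.* See Appendix D for Theorems 1–3. □

For fixed $k$ and $B$, the optimal learning time is thus $M^{1+o(1)}$ in (a) and $M^{3+o(1)}$ in (b).

*Complexity analysis:* The oracle selector stores $\binom Mk$ weights, and Algorithm 1 stores $|\Pi|$ weights. Like exhaustive optimization of the rule in [1], they enumerate candidates. The theorems bound DNN executions and learning time, and they do not claim that this enumeration is efficient.

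## V. Worst-Case Pools

### A. Construction

We use two labels $\pm1$ and write hard votes as $X_m=YZ_m$. The label $Y$ is uniform and independent of $Z\in\{\pm1\}^M$. If $Q>2$, the other labels never occur, and predicting them cannot help.

For a law $\nu$ on the odd integers in $[-k,k]$, let $\langle\nu\rangle$ be the exchangeable law on $\{\pm1\}^k$ whose sum has law $\nu$. The pool $P_\nu$ divides $Z$ into independent groups with law $\langle\nu\rangle$, truncating the last group if necessary.

**Lemma 3** (Planting)**.** Suppose that $\nu$ and $\nu^*$ have the same moments up to degree $d$, and that every ensemble of size at most $B$ has error at least $0.45$ on $P_\nu$. Then every order-$d$ selector with capacity $B$ and $(R+1)B\le\lfloor M/k\rfloor/20$ has expected error at least $0.4$ on some pool with $\eta\le\nu^*(v<0)$. The same statement holds with ensembles restricted to weighted votes.

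For a finite measure $\nu$, define
$$\mathcal I(\nu)=\sum_{v>0}\frac{(\nu(v)-\nu(-v))^2}{\nu(v)+\nu(-v)}\Big(\frac1k+\frac{v^2}{k^2}\Big),$$
with $0/0=0$. This functional is homogeneous, and it is subadditive by Cauchy–Schwarz.

**Lemma 4** (Information per DNN)**.** Every ensemble of size at most $B$ has error at least $\frac12-4\sqrt{B\,\mathcal I(\nu)}$ on $P_\nu$.

### B. Committees That Look Perfect

We need a law with small $\mathcal I$ whose moments match those of a law on positive leads. Below, $s$ is odd, $s_0$ is a large absolute constant, and $c_1$ is a small one. Let $\beta_\theta$ be the law of a sum of $s$ independent signs of mean $\theta$, and put $\beta=\beta_{2/(s-1)}$.

**Lemma 5** (Orders Two and Three)**.** Suppose that $d=2$ and $s_0\le s\le k$, or that $d=3$ and $s_0\le s\le k^{3/4}$. There is a law $\nu$ with $\mathcal I(\nu)\le C/(ks)$ whose moments up to degree $d$ match those of a law on $\{1,s\}$. For $d=2$, one can take $\nu=\beta$.

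**Lemma 6** (Every Order)**.** Let $d\ge2$, $\Lambda=2\lfloor(k-1)/(2d^2)\rfloor$ and $s_0\le s\le c_1\Lambda$. There are nonnegative measures $\rho,\rho^*$ on the positive odd integers up to $k$ such that $\beta+\rho$ and $\rho^*$ have the same moments of degrees $0,\dots,d$, and
$$\int v^j\,d\rho\le Cs^2\Lambda^{j-3}\qquad(j=0,1,2).\tag{2}$$

**Lemma 7** (Failure of Weighted Votes)**.** In Lemma 6, let $\nu$ be the normalization of $\beta+\rho$. Every weighted vote of at most $cks$ DNNs has error at least $0.45$ on $P_\nu$.

*Proof.* See Appendix C for Lemmas 3–7. □

## VI. Conclusions

We determined the worst-case capacity needed to match a hidden committee at every order of diversity. Pairs give the same exponent as individual accuracies. Triples and quadruples each lower it, provided that fusion is nonlinear, and no further fixed order lowers it again.

The guarantees concern very accurate benchmark committees, and Theorem 2 shows how accurate they must be at a given capacity. The lower bounds $k^{7/4}$ and $k^{5/3}$ are proved for the selectors of Definition 1. It remains open whether an unrestricted online algorithm can use capacity $k^{5/3-c}$ with learning time bounded by a fixed power of $M$.

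## Appendix A: Proofs of Lemmas 1 and 2

Fix a task and a pair of labels, and omit the superscripts. Write $V=V_S$ with $S\sim\mu$. Every score below is an odd function of $z$. Using the same seed for all pairs of labels therefore gives antisymmetric scores.

### A. A Polynomial That Caps the Lead

We first construct a polynomial $w$ of degree $r-1$ such that
$$w(v)\le\min\{v,\ell\}\ \text{ on }[-k,k],\qquad w\ge\tfrac12\ \text{ on }[1,k],\qquad\|w\|\le k6^r.\tag{3}$$
Let $v_i=k\sin^2(i\pi/r)$ and
$$K(v)=\prod_{i=1}^{r-1}\Big(1-\frac v{v_i}\Big),\qquad w=\ell(1-K).$$
Standard trigonometric identities give
$$K(k\sin^2\vartheta)=\Big(\frac{\sin r\vartheta}{r\sin\vartheta}\Big)^2,\qquad\sum_i\frac1{v_i}=\frac1\ell.$$
In particular, $\ell\le v_1=\min_iv_i$. Also $K\ge0$ on $[-k,k]$, so $w\le\ell$ there.

For $v\le\ell$, the numbers $v/v_i$ either all lie in $[0,1]$ or are all negative. In both cases $K(v)\ge1-v/\ell$, which gives $w(v)\le v$.

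If $1\le v\le v_1$, then $K(v)\le e^{-1/\ell}$, so $w(v)\ge\ell(1-e^{-1/\ell})\ge1/2$. If $v_1\le v\le k$, then $K(v)\le(r\sin(\pi/r))^{-2}\le1/4$, so $w(v)\ge3/4$.

Finally, $\|K\|=K(-k)=(T_r(3)-1)/(2r^2)\le6^r$, where $T_r$ is the Chebyshev polynomial. This proves (3). For $r=2$ we have $\ell=k$ and $w(v)=v$.

### B. Proof of Lemma 1

(a) Draw $B$ independent committees and one uniform member from each. Let $D$ be the sum of their values $z_m$, and put $a=\mathbb EV$. Inequality (1) is trivial unless $\mathbb Ep(V)>0$, that is, $a>1/2$. In that case Chebyshev's inequality gives $\Pr(D\le0)\le k^2/(Ba^2)$. The left side of (1) is then at most $2k^2/(Ba)\le\delta$.

(b) Draw $n=\lceil8\ell/\delta\rceil$ independent committees and put $D=\sum_iV_{S_i}$. Let $p=4w-2w^2/\ell$. By (3), $p\ge2w\ge1$ on $[1,k]$, and the norm bound holds.

Put $a=\mathbb Ew(V)$. If $\mathbb Ep(V)>0$, then $\mathbb Ew(V)^2<2\ell a$. Since $D\ge\sum_iw(V_{S_i})$, Chebyshev's inequality gives $\Pr(D\le0)\le2\ell/(na)$. Multiplying by $\mathbb Ep(V)\le4a$ proves (1). □

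### C. A Multilevel Estimator

Let $1\le s\le\ell$, and let $u(v)$ be $v$ clipped to $[-\ell,\ell]$. Define
$$f(u)=u+\frac{u^3}{s^2},\qquad\varphi(v)=f(u(v)),\qquad\psi(u)=\frac{f'(u)^2\min\{u^2,k\}}s.$$
We construct an odd statistic $\hat\varphi$ that reads $O(ks\log^3k)$ DNNs, chosen independently of $z$. With probability at least $3/4$, it satisfies
$$|\hat\varphi-\mathbb E\varphi(V)|\le\tfrac1{40}\sqrt{\mathbb E\psi(u(V))}.\tag{4}$$

Let $J=\lceil\log_2k\rceil$, $b_j=2^j$ for $0\le j<J$, and $b_J=k$. Put
$$\lambda=C_0\ln k,\qquad\tau_j=k\sqrt{2\lambda/b_j},\qquad N=128\cdot40^2\,\lambda Jks,$$
where $C_0$ is a large absolute constant.

For a committee $S$, define estimates $U_0=0$ and $U_J=V_S$. For $0<j<J$, sample $b_j$ members with replacement, let $\hat V_j$ be $k$ times their average value, and set
$$U_j=\operatorname{sign}(\hat V_j)\,(|\hat V_j|-\tau_j)_+.$$
For each $j=1,\dots,J$, average $\varphi(U_j)-\varphi(U_{j-1})$ over $\lceil N/b_j\rceil$ independent committees, each with fresh member samples. Let $\hat\varphi$ be the sum of these $J$ independent averages. It is odd in $z$ and reads at most $4JN=O(ks\log^3k)$ DNNs.

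For the analysis, replace each $\hat V_j$ by the nearest point of $[V_S-\tau_j,V_S+\tau_j]$. By Hoeffding's inequality, a given replacement changes the value with probability at most $2e^{-\lambda}$. The modified statistic therefore differs from $\hat\varphi$ with probability at most $8JNe^{-\lambda}$. This is at most $1/8$ for large $C_0$.

The modified statistic has mean exactly $\mathbb E\varphi(V)$, because the expectations telescope. Each modified $U_j$ lies between $0$ and $V_S$, within distance $2\tau_j$ of $V_S$. Writing $u=u(V_S)$, we obtain
$$|\varphi(U_j)-\varphi(U_{j-1})|\le f'(u)\min\{|u|,2\tau_{j-1}\}.$$
Since $b_j\le\min\{k,2b_{j-1}\}$,
$$b_j\min\{u^2,4\tau_{j-1}^2\}\le16\lambda k\min\{u^2,k\}.$$
The variance is thus at most
$$\frac{16\lambda Jks}{N}\,\mathbb E\psi=\frac{\mathbb E\psi}{8\cdot40^2}.$$
By Chebyshev's inequality, the modified statistic violates (4) with probability at most $1/8$. This proves the claim.

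### D. Proof of Lemma 2

Define
$$h(u)=1+\frac{u^2}s+\frac{u^4}{\ell s^2}\ \text{ in case (a)},\qquad h(u)=1+\frac{u^2}s\ \text{ in case (b)}.$$
For $|u|\le\ell$,
$$\psi(u)\le\frac{2u^2}s+\frac{18u^4\min\{\ell^2,k\}}{s^5}\le20h(u).$$
The last step uses $s^3\ge\ell\min\{\ell^2,k\}$ in case (a), and $u^2k\le k^3=s^4$ in case (b). Since $h\ge1$, the right side of (4) is at most $\mathbb Eh(u(V))/8$.

Let $q=f-h/8$. For $u\le\ell$,
$$q'(u)\ge1-\frac u{4s}+\frac{5u^2}{2s^2}>0.$$
Also $q(1/2)\ge1/4$. Put $p=4q\circ w$. By (3), $p\ge1$ on $[1,k]$. Since $w(v)\le u(v)\le\ell$, we also have
$$p(v)\le4q(u(v))\le8k^3\qquad(|v|\le k).$$

Suppose that $\mathbb Ep(V)>0$. Then $\mathbb E\varphi(V)>\mathbb Eh(u(V))/8$, so $\hat\varphi>0$ with probability at least $3/4$. Let $D$ be the median of $n$ independent copies of $\hat\varphi$, where $n$ is the least odd integer above $8\ln(8k^3/\delta)$. Hoeffding's inequality gives $\Pr(D\le0)\le e^{-n/8}\le\delta/(8k^3)$, and (1) follows.

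The degrees and the general norm bound follow from (3). For $r=2$,
$$\|p\|\le4\Big(k+\frac{k^3}{s^2}\Big)+\frac12\Big(1+\frac{k^2}s+\frac{k^3}{s^2}\Big)\le\frac{10k^3}{s^2}.\qquad\square$$

## Appendix B: Proof of Proposition 1

A mistake implies $\xi=1$. For every task, we have
$$\mathbb E_{\rm seed}\mathbb E_{S\sim\mu}G(S)\le Q\delta,\qquad G(S)\ge\xi-2H\,\mathbf 1\{S\text{ does not win}\}.\tag{5}$$
For the first inequality, split according to $\bar y$. The term for a rival $y'$ is $\Pr(\xi=1,\bar y=y')\,\mathbb E_\mu p(V_S^{Y,y'})$. It is either nonpositive or at most $\delta$ by (1). The second inequality holds because $p\ge1$ on $[1,k]$, $|p|\le H$ on $[-k,k]$, and $H\ge1$.

(a) For $N$ actions and any gains in $[-H,H]$, exponential weights has regret at most $H\sqrt{2R\ln N}$ over $R$ rounds [21, Theorem 2.2]. Apply this with $N=\binom Mk$ and a committee attaining $\eta$. Taking expectations and using (5) bounds the average of $\mathbb E\xi$ over the rounds by the claimed quantity. The returned round is no worse than this average.

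(b) The bound is trivial if $T<M^d\ln|\Pi|$, so assume otherwise. The absolute coefficients of $p(V_S)$, as a polynomial in $z$, sum to at most $H$. Each support $J$ satisfies $\Pr(J\subseteq I)\ge M^{-d}$. The triangle inequality, pointwise and in $L^2$, gives
$$|\hat G_t(S)|\le HM^d,\qquad\mathbb E_I\hat G_t(S)^2\le H^2M^d.$$
In particular, $|\kappa\hat G_t|\le1$. Compare the final weight of a policy $\pi$ with the total weight, using $e^x\le1+x+x^2$ for $|x|\le1$. This yields
$$\sum_t\hat G_t(\pi(\omega_t))\le\sum_t\mathbb E_{\mu_t}\hat G_t+\frac{\ln|\Pi|}\kappa+\kappa\sum_t\mathbb E_{\mu_t}\hat G_t^2.$$
Take expectations, apply unbiasedness and (5), and substitute $\kappa$. □

## Appendix C: Proofs of Lemmas 3–7

### A. Proof of Lemma 3

Given the group sum $v$, the probability of a pattern on at most $d$ coordinates is a polynomial in $v$ of degree at most $d$. Hence $\langle\nu\rangle$ and $\langle\nu^*\rangle$ agree on all such marginals.

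Replace one uniformly chosen complete group of $P_\nu$ by an independent group with law $\langle\nu^*\rangle$. The resulting pool has $\eta\le\nu^*(v<0)$.

Fix the selector's randomness and run it on $P_\nu$. Its chosen sets and its output meet at most $(R+1)B$ groups. With probability at least $0.95$, they all miss the replaced group. In that event all answers are unchanged, because each set $I$ contains at most $d$ members of that group. The output and its error are unchanged as well. The average error is therefore at least $0.95\cdot0.45>0.4$, and some choice of group attains this. □

### B. Proof of Lemma 4

Write
$$\Delta(P,P')=\sum\frac{(P-P')^2}{P+P'},\qquad\mathrm{Hel}^2(P,P')=\sum\big(\sqrt P-\sqrt{P'}\big)^2.$$
We use the standard inequalities $\mathrm{Hel}^2\le\Delta\le2\,\mathrm{Hel}^2$, $\mathrm{Hel}^2\le\|P-P'\|_1$ and $\mathrm{TV}\le\mathrm{Hel}$. We also use the subadditivity of $\mathrm{Hel}^2$ over products.

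Let $W_v$ be the law of $b$ fixed coordinates of a group with sum $v$. By [22, Theorem 4], it is within $\ell_1$ distance $4b/k$ of the law of $b$ independent signs of mean $v/k$. Single signs with means $\pm v/k$ have squared Hellinger distance at most $2v^2/k^2$. The triangle inequality for $\mathrm{Hel}$ now gives
$$\Delta(W_v,W_{-v})\le48b\,(1/k+v^2/k^2).$$

Given $Y=\pm1$, the $b$ outputs have laws $W^\pm=\sum_v\nu(v)W_{\pm v}$. These satisfy
$$W^+\pm W^-=\sum_{v>0}(\nu(v)\pm\nu(-v))(W_v\pm W_{-v}).$$
Cauchy–Schwarz, applied at each outcome, gives $\Delta(W^+,W^-)\le48b\,\mathcal I(\nu)$.

The groups are independent given $Y$. The two conditional laws of $X_A$ therefore have total variation distance at most $\sqrt{48B\,\mathcal I(\nu)}$. Every predictor has error at least $(1-\mathrm{TV})/2$. □

### C. Proof of Lemma 5

Let $V\sim\beta_\theta$, where $0\le\theta\le3/(s-1)$ and $s_0\le s\le k$. Then $\mathbb EV^2\le Cs$ and $\mathbb EV^4\le Cs^2$. For $v>0$ in the support,
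$$\frac{\beta_\theta(v)-\beta_\theta(-v)}{\beta_\theta(v)+\beta_\theta(-v)}=\tanh(v\operatorname{artanh}\theta)\le\frac{Cv}s.$$
It follows that
$$\mathcal I(\beta_\theta)\le C/(ks).\tag{6}$$
Put $\chi(v)=(v-1)(v-s)$. Since $\mathbb EV=s\theta$ and $\mathbb EV^2=s+s(s-1)\theta^2$,
$$\mathbb E\chi(V)=s(1-\theta)\big(2-(s-1)\theta\big).\tag{7}$$

For $d=2$, take $\nu=\beta$. Its mean lies in $[1,s]$, and $\chi$ has mean zero by (7). The law on $\{1,s\}$ with the same mean therefore has the same second moment.

For $d=3$, take $\theta=3/(s-1)$. Then
$$m_0:=-\mathbb E\chi(V)\in[s/2,s],\qquad m_1:=-\mathbb E[V\chi(V)]=O(s^2).$$
Define
$$a_\pm=\frac{m_0\pm m_1/k}{2\chi(\pm k)}=\frac{m_0}{2k^2}\big(1+O(s/k)\big).$$
These numbers are positive for large $s_0$, because $s/k\le s^{-1/3}$. Let $\nu$ be the normalization of $\beta_\theta+a_+\delta_k+a_-\delta_{-k}$, where $\delta_x$ denotes a point mass.

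By construction, both $\chi$ and $v\chi$ integrate to zero under $\nu$. Its mean is $3+O(1/s+s^2/k^2)$, which lies in $[1,s]$. The polynomials $1,v,\chi,v\chi$ span all cubics. Hence $\nu$ matches a law on $\{1,s\}$ up to degree three.

Finally, $a_++a_-=\Theta(s/k^2)$ and $|a_+-a_-|=O(s^2/k^3)$. Subadditivity and $s^4\le k^3$ give
$$\mathcal I(\nu)\le\frac C{ks}+\frac{Cs^3}{k^4}\le\frac{2C}{ks}.\qquad\square$$

### D. Proof of Lemma 6

Let $\mathcal N=\{2\}\cup\{1,4,9,\dots,d^2\}$, so that $\sum_{n\in\mathcal N}1/n<3$. Put $x_n=1+\Lambda n$. The $d+3$ nodes $1$, $s$ and $x_n$ are distinct positive odd integers, each at most $k$.

Give each node the $\beta$-expectation of its Lagrange basis polynomial as a weight. Call these weights $\alpha_1$, $\alpha_s$ and $\sigma_n$. The resulting signed measure agrees with $\beta$ on all polynomials of degree at most $d+2$.

The basis polynomial of $x_n$ is
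$$\frac{\chi(v)}{\chi(x_n)}\,g_n\Big(\frac{v-1}\Lambda\Big),\qquad g_n(t)=\prod_{n'\in\mathcal N\setminus\{n\}}\frac{t-n'}{n-n'}.$$
For $n=i^2$,
$$|g_n(0)|=\frac2{|i^2-2|}\cdot\frac{2(d!)^2}{(d-i)!\,(d+i)!}\le\frac8n.$$
For $n=2$, we have $|g_2(0)|\le\prod_{j\ge2}(1-2/j^2)^{-1}\le C$. Since $g_n(t)=g_n(0)\prod_{n'\ne n}(1-t/n')$, it follows that
$$|g_n(t)-g_n(0)|\le C|t|/n\qquad(|t|\le1).$$

By (7), $\mathbb E_\beta\chi=0$, so the constant $g_n(0)$ contributes nothing to $\sigma_n$. On the support of $\beta$ we have $|v-1|\le\Lambda$ and $|v-s|\le2s$. Also $\chi(x_n)\ge\Lambda^2n^2/2$. Therefore
$$|\sigma_n|\le\frac{Cs\,\mathbb E_\beta(V-1)^2}{\Lambda^3n^3}\le\frac{Cs^2}{\Lambda^3n^3}.$$
Thus $\rho=\sum_n|\sigma_n|\delta_{x_n}$ satisfies (2).

Applying the interpolation identity to $v-1$ gives
$$(s-1)\alpha_s=\frac{s+1}{s-1}+O(s^2/\Lambda^2).$$
For small $c_1$ and large $s_0$, this implies $0<\alpha_s\le2/(s-1)$. Applying the identity to the constant polynomial gives $\alpha_1=1-\alpha_s-\sum_n\sigma_n>0$. Hence
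$$\rho^*=\alpha_1\delta_1+\alpha_s\delta_s+\sum_n(\sigma_n+|\sigma_n|)\delta_{x_n}$$
is nonnegative and has the required moments. □

### E. Proof of Lemma 7

We compare the pool with one that carries no information about $Y$. Couple $V\sim\nu$ with $V^0\sim\beta_0$ as follows. On the component $\beta$, use a monotone coupling, whose expected distance is $2s/(s-1)$. On the component $\rho$, use $|V-V^0|\le2V$. By (2), $\mathbb E|V-V^0|\le C$.

In each group, place the positive signs of both vectors first in a common uniformly random order. Doing this independently across groups yields a vector $Z^0$ with group law $\langle\beta_0\rangle$ and
$$\Pr(Z_m\ne Z_m^0)\le C/k.$$
By symmetry, $X^0=YZ^0$ is independent of $Y$, so any vote on $X^0$ has error $1/2$. It suffices to show that the votes on $X$ and $X^0$ differ with probability at most $0.05$.

Write the vote as the sign of $o+\sum_{j\le B}a_jX_j$, with $|a_1|\ge\dots\ge|a_B|>0$. Fix a small $\gamma>0$. Except with probability $C\gamma$, all coordinates with $j\le\gamma k$ agree. This settles the case $B\le\gamma k$.

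Otherwise, let $W=\max_{j>\gamma k}|a_j|\sqrt j$, attained at $j^*$. Then $\sum_{j>\gamma k}|a_j|\le2W\sqrt B$. By Markov's inequality, the remaining coordinates change the sum by at most
$$t=\frac{CW\sqrt B}{\gamma k},$$
except with probability $\gamma$. Outside these exceptional events, the predictions can differ only if $|o+\sum_ja_jX_j^0|\le t$.

One can generate $\langle\beta_0\rangle$ by choosing $s$ *free* positions uniformly and filling them with independent fair signs. The other positions receive a uniform balanced pattern. The number of free positions among the first $j^*$ coordinates is a sum of independent hypergeometric variables. Its mean is $m=j^*s/k\ge\gamma s$, and its variance is at most $m$. It is therefore at least $m/2$, except with probability $4/(\gamma s)$.

We now use the Littlewood–Offord inequality of Erdős [23]. A sum of $n$ fair signs, with weights of absolute value at least $a$, lies in a given interval of length $2t$ with probability at most $C(1+t/a)/\sqrt n$. Condition on everything except the free signs among the first $j^*$ coordinates, and take $a=W/\sqrt{j^*}$. The total probability that the predictions differ is at most
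$$C\gamma+\frac4{\gamma s}+\frac C{\sqrt{\gamma s}}+\frac C\gamma\sqrt{\frac B{ks}}.$$
Choose $\gamma$, then $s_0$, and then $c$ to make this at most $0.05$. □

## Appendix D: Proofs of the Theorems

### A. Proof of Theorem 1

*Upper bounds.* Apply Proposition 1(a) with $\delta=\varepsilon/(2Q)$ and $R=\lceil8H^2k\ln M/\varepsilon^2\rceil$.

For $d=1$, use Lemma 1(a). For votes with $d\ge2$, use Lemma 1(b) with the largest admissible $r$ such that $2(r-1)\le d$. This also bounds $B^*(k,2)$. For arbitrary fusion with $d=3$, use Lemma 2(b). For $d\ge4$, use Lemma 2(a) with the largest admissible $r$ such that $4(r-1)\le d$, and with $s=\min\{\ell,(k\ell)^{1/3}\}$.

In both choices of $r$, either $r>d/4$ or $(r+1)^2-1>3k$. Hence $\ell=O(L)$, which gives the stated capacities. The norm bounds give the stated number of rounds.

*Lower bounds.* By Lemmas 3 and 4, a law $\nu$ that matches a law on positive leads up to degree $d$ forces capacity at least $c/\mathcal I(\nu)$.

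Taking $\nu=\nu^*=\delta_1$ gives the bound $ck$ at every order. This proves all the lower bounds when $L$ is at most a constant. Assume from now on that $L$ is large.

For $d\le3$, Lemma 5 with the largest permitted odd $s$ gives the bound on $B^*$. Here we use that an order-one selector is also an order-two selector.

For $d\ge4$, we have $\Lambda=\Theta(L)$. Let $\nu$ and $\nu^*$ be the normalizations of $\beta+\rho$ and $\rho^*$ from Lemma 6. By (2), (6) and subadditivity,
$$\mathcal I(\nu)\le\frac C{ks}\Big(1+\frac{s^3}{\Lambda^3}+\frac{s^3}{k\Lambda}\Big).$$
Choose the largest odd $s\le\min\{c_1\Lambda,(k\Lambda)^{1/3}\}$. Then $\mathcal I(\nu)\le C/(k\,s(k,d))$, as required.

For weighted votes and $d\ge2$, choose instead the largest odd $s\le c_1\Lambda$, and apply Lemmas 3, 6 and 7. The case $d=1$ follows from $d=2$. □

### B. Proof of Theorem 2

Part (a) follows from Proposition 1(a) and Lemma 2(a) with $r=2$.

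For (b), apply Lemma 6 with the largest odd $s'\le c'_ds$ in place of $s$, where $c'_d>0$ is small. If this does not give $s'\ge s_0$, then $s$ is bounded in terms of $d$, and the bound $ck$ above suffices.

Otherwise, let $\check\rho$ be the reflection of $\rho$ about zero. Let $\nu$ and $\nu^*$ be the normalizations of
$$\beta+\rho+\check\rho\qquad\text{and}\qquad\rho^*+\check\rho.$$
Their moments match up to degree $d$. Since $\mathcal I(\rho+\check\rho)=0$, we have $\mathcal I(\nu)\le C/(ks')$. Moreover,
$$\nu^*(v<0)\le Cs'^2/\Lambda^3\le s^2/k^3$$
for small $c'_d$. Lemmas 3 and 4 complete the proof. □

### C. Proof of Theorem 3

For the upper bounds, apply Proposition 1(b) with the constant policies, so that $\ln|\Pi|\le k\ln M$. Use Lemma 1(a) for part (a), Lemma 2(b) for part (b), and Lemma 2(a) with $r=2$ and $s=k^{2/3}$ for part (c). The degrees are $1$, $3$ and $4$. The norms are $O(k)$, $O(k^{3/2})$ and $O(k^{5/3})$, respectively.

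For the lower bounds, we plant a uniformly random committee $S$ in a background pool, independently of the other coordinates of $Z$.

- In (a), the background signs $Z_m$ are independent and fair, and the members of $S$ are always correct. Put $j=1$.
- In (b), the background signs are independent with mean $2/(k-1)$. On $S$ we use the exchangeable law whose sum has the law on $\{1,k\}$ from Lemma 5, with $d=2$ and $s=k$. Put $j=3$.

In both cases the planted pool has $\eta=0$. Any set meeting $S$ in fewer than $j$ members has the same joint law with $Y$ as in the background.

In the background pool, the expected error in every slot is at least $0.45$. This is immediate in (a). In (b), it follows from Lemma 4, (6) and $B\le ck^2$, because the current task is independent of the past.

Run the algorithm on the background pool. The probability that one of its $T$ sets meets $S$ in at least $j$ members is at most $T(Bk/M)^j$. Until this happens, the background and planted runs can be coupled to coincide. The average error on some planted pool is therefore at least $0.45-T(Bk/M)^j$. Since $\varepsilon<0.4$, we conclude that
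$$T^*(B)\ge\frac1{20}\Big(\frac M{kB}\Big)^j.\qquad\square$$
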